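# Weighted Data Selection in General Position: Stable Lower Bounds for Vector-Valued Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang proved that $(m+1)d$ weighted examples are necessary and sufficient to recover the least-squares fit with $d$ features and $m$ outputs. His lower bounds use axial datasets, whose features lie on $d$ lines. We study how far the guarantees improve when the features are in general position. With one output the improvement is total, since $d+1$ examples then recover the fit exactly. We show that with two or more outputs it is limited. The recovery threshold drops to $md+1$, but for every fixed $m\ge2$ and every budget $d\le n\le md$, the worst relative excess loss still has order $(md+1-n)/(n-d+1)$. Our lower bounds hold on open sets of datasets, so no genericity assumption removes them. The main tool is a stabilization theorem: one extra feature and one extra output turn any dataset with loss ratio $R$ into an open set of datasets with ratio at least $2-1/R$, up to an arbitrarily small error. With many outputs, general position gives no gain at all. As $d,m\to\infty$ and $n/d\to\alpha>1$, the worst ratio tends to $\alpha/(\alpha-1)$ with or without it. In particular, axial datasets are not extremal at intermediate budgets.

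## 1 Introduction

A worst-case bound for data selection says little about measured data if its hard instances disappear under arbitrarily small noise.

Question 4 of Hanneke, Moran, Shlimovich and Yehudayoff (2025) concerns datasets $D=((x_i,y_i))_{i=1}^N$ in $\mathbb R^d\times\mathbb R^m$. Write $L_D(W)=\sum_i\|y_i-Wx_i\|^2$ and $L_D^\star=\min_WL_D(W)$. For nonzero weights $c\ge0$, let $W_c$ be the minimizer of $\sum_ic_i\|y_i-Wx_i\|^2$ with least Frobenius norm. The question asks for the profile
$$F(d,m,n)=\sup_DR_D(n),\qquad R_D(n)=\inf_{|\operatorname{supp}c|\le n}\frac{L_D(W_c)}{L_D^\star},$$
where $0/0=1$. Zhang (2026a) proved that $F=1$ exactly when $n\ge(m+1)d$, and that $F=1+1/(dm^2)$ one point earlier. He also proved that a dataset needing all $(m+1)d$ points has its features on $d$ lines.

This suggests that much of the difficulty comes from degeneracy. For $m=1$, all of the difficulty above $n=d$ does: an arbitrarily small perturbation brings any dataset to ratio $1$ at budget $d+1$. We therefore ask:

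> *How much of the profile $F(d,m,\cdot)$ survives when the data are in general position?*

A dataset is in *general position* if $N\ge d$ and every $d$ of its features are linearly independent. Let $F^{\rm gp}(d,m,n)$ be the supremum of $R_D(n)$ over such datasets. Let $F^{\rm op}(d,m,n)$ be the supremum of all $r$ such that, for some $N$, we have $R_D(n)\ge r$ on a nonempty open subset of $(\mathbb R^d\times\mathbb R^m)^N$. For $n\ge d$,
$$F^{\rm op}\le F^{\rm gp}\le F.$$
All our lower bounds are for $F^{\rm op}$. They therefore apply to every dense class of datasets.

**Contributions.**

**Order of the profile** (Theorem 5.4). For $m\ge2$ and $d\le n\le md$, with $j=md+1-n$,
$$\frac{j}{2160\,m\,(n-d+1)}\le F^{\rm op}-1\le F^{\rm gp}-1\le\frac{\min\{d,\,2(j+m)\}}{n-d+1}.$$
For each fixed $m$ this gives the order at every budget. For $n\le0.99\,md$ the two sides differ by an absolute constant factor.

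**Stabilization** (Theorem 4.1). For $n\ge d$,
$$F^{\rm op}(d+1,m+1,n+1)\ge2-\frac1{F(d,m,n)}.$$
Thus every lower bound on $F$ transfers to generic data at the price of one feature and one output.

**Many outputs** (Theorem 6.2). If $d,m\to\infty$ and $n/d\to\alpha>1$, all three profiles tend to $\alpha/(\alpha-1)$. Here $m$ may grow arbitrarily slowly. The previous lower bound for $F$ in this regime was $1+1/\alpha$.

**Threshold** (Theorem 3.3). In general position the exact recovery threshold is $md+1$.

*Table 1. The effect of general position.*

| regime | all datasets | general position |
|---|---|---|
| $m=1$, $d<n<2d$ | $>1$ (Zhang, 2026b) | $1$ (Theorem 3.3) |
| fixed $m\ge2$, $d\le n\le md$ | $\ge1+\frac{(m+1)d-n}{mn}$ (axial datasets) | $1+\Theta\big(\frac{md+1-n}{n-d+1}\big)$ (Theorem 5.4) |
| $d,m\to\infty$, $n/d\to\alpha$ | $\to\frac{\alpha}{\alpha-1}$ (Theorem 6.2) | $\to\frac{\alpha}{\alpha-1}$ (Theorem 6.2) |
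| $md<n<(m+1)d$ | $\ge1+\frac1{dm^2}$ (Zhang, 2026a) | $1$ (Theorem 3.3) |

**Techniques.** The known hard instances are direct sums of small blocks. They are fragile because weights may differ by unbounded factors. After a perturbation, a very heavy block exerts a force on the light blocks through the normal equations, and this force can correct their fits for free.

Such forces cannot be prevented in general position, so we choose their direction. We copy a small multiple of the labels into the features. Nonnegativity of the weights then makes the resulting force a positive semidefinite matrix applied to a vector of our choice (Lemma 2.4). We arrange that this force cannot vanish, dominates every smaller perturbation, and points in an output direction of little use to the selector (Lemma 2.5).

### 1.1 Related and concurrent work

*Prior work.* Axial instances and the case $d=1$ are treated by Zhang (2026a). From Zhang (2026b) we take simplex blocks, the large signal that penalizes rank-deficient selections, and lifting through a heavily weighted point.

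Boutsidis, Drineas and Magdon-Ismail (2013) prove $F\le1+(1-\sqrt{d/n})^{-2}$. They also give a lower bound of about $1+d/n$ using at least one output per example, a device we use inside Lemma 6.1. Chen and Price (2019) and Dolbeault and Chkifa (2023) give upper bounds $1+O(d/n)$ when $n/d$ is large.

Proposition 5.3 builds on the row-removal method of Avron and Boutsidis (2013) and on the leave-one-out estimate of Zhang (2026a). Its factor $(n+1)/(n-d+1)$ appears in Guruswami and Sinop (2012) for column selection, where the reconstruction is unrestricted. The value $\alpha/(\alpha-1)$ is familiar from Gaussian sketching, which does not see the labels; see Epperly and Webber (2026).

*Recent preprints.* Liu and Wang (2026) determine the scalar profile for $n\ge3d/2$, and Volkov (2026) proves $F(2,2,3)<11/6$. The closest idea to Theorem 4.1 is due to Borodow (2026). For unweighted selection with bounded leverage and $n\to\infty$, he spends one output to fix the selected design matrix. We also spend one output, but to control unbounded weights under perturbation.

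**Organization.** Sections 2–6 contain the statements and sketches of the arguments. The complete proofs are in Appendices A–E.

## 2 Stresses and proof architecture

From now on $n\ge d$. A selection is *spanning* if its features span the feature space. Its fit is then unique, and its ratio is unchanged by whitening the features or by subtracting a linear function from the labels. We use Jacobi's formula (see Ben-Tal and Teboulle, 1990):

**(J)** A spanning fit $W_c$ is a convex combination of the interpolants of the feature bases, with coefficients independent of the labels. In particular, for fixed features it is a linear function of the labels whose norm is bounded uniformly in $c$.

Appendix A checks two further facts. First, $F^{\rm op}$ is nondecreasing in $m$. Second, Zhang's axial instances give
$$F(d,m,n)\ge1+\frac{(m+1)d-n}{mn}\qquad(d\le n\le(m+1)d).\tag{1}$$

**Definition 2.1 (Block).** A *block* is a dataset $B=((x_i,r_i))_{i\in I}$ with $\sum_ir_ix_i^\top=0$. Its *feature space* $E$ is the span of the $x_i$, and its *energy* is $\sum_i\|r_i\|^2$. Put $\|H\|_B^2=\sum_{i\in I}\|Hx_i\|^2$.

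For $S\subseteq I$ spanning $E$, let $K_B(S)$ be the closure of the set of weighted fits on $E$ with support $S$. Put
$$\phi_B(n)=\inf\{\|H\|_B^2: H\in K_B(S),\ S\text{ spanning},\ |S|\le n\}.$$

A vector $\psi\in E$ is *transversal* if it lies in no proper subspace of $E$ spanned by features. A vector $q\in\mathbb R^m$ *detects* $B$ if there is no set of points with linearly dependent features on which $\langle r_i,q\rangle$ is a linear function of $x_i$. Equivalently, $\sum_iv_i\langle r_i,q\rangle\neq0$ for every minimal dependence $\sum_iv_ix_i=0$.

**Definition 2.2 (Test sequence).** Fix a *reference block* $((x_i,r_i))_{i=1}^N$ with feature space $\mathbb R^d$ and energy $\mathcal E>0$. Fix also a *signal* $W_0\in\mathbb R^{m\times d}$ and *displacements* $\xi_i\in\mathbb R^d$. Let $\mathcal O_\varepsilon$ be the open ball of radius $\varepsilon^3$ around the dataset
$$\big((x_i+\varepsilon\xi_i,\ r_i+W_0x_i)\big)_{i=1}^N.$$
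A *test sequence* at budget $n$ consists of numbers $\varepsilon\downarrow0$, datasets $((x_i',y_i'))_i\in\mathcal O_\varepsilon$, and weights $c$ with a fixed support $S$ of size at most $n$, such that $W_c-W_0$ converges to a matrix $H$. Its *cost* is $\sum_i\|Hx_i\|^2$.

**Lemma 2.3 (Reduction).** *If every test sequence at budget $n$ has cost at least $\Lambda$, then $F^{\rm op}(d,m,n)\ge1+\Lambda/\mathcal E$.*

Along a test sequence we rescale $c$ and pass to subsequences freely. The residuals $\rho_i=y_i'-W_cx_i'$ converge to $\rho_i^*=r_i-Hx_i$. Borrowing a term from rigidity theory, we call $u_i=c_i\rho_i$ the *stress* at point $i$. The normal equations read
$$\sum_iu_i(x_i')^\top=0.\tag{2}$$

In the next two lemmas, the reference points indexed by $I$ form a block $B$ with feature space $E$.

**Lemma 2.4 (Tension).** *Suppose that $u_i\to u_i^*$ for $i\in I$ and that $\sum_{i\in I}u_i^*x_i^\top=0$. Then $\Sigma=\sum_{i\in I}u_i^*r_i^\top$ is symmetric positive semidefinite, with range in the span of the labels of $B$. If some $u_i^*\ne0$ and $q$ detects $B$, then $q^\top\Sigma q>0$.*

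**Lemma 2.5 (Push).** *Let $\psi$ be transversal for $B$. Suppose that*
$$\sum_{i\in I}u_ix_i^\top=f\psi^\top+o(\|f\|)$$
*for nonzero vectors $f\in\mathbb R^m$ with $f/\|f\|\to\hat f$. Then $S\cap I$ spans $E$, and $H|_E=H_0+\hat fg^\top$ for some $H_0\in K_B(S\cap I)$ and $g\in E$.*

In words, a pushed block can improve on an ordinary weighted fit only in the output direction $\hat f$.

**Proof routes.** The threshold lower bound uses only Lemma 2.3. Stabilization applies Lemmas 2.4 and 2.5 to a single block. Sections 5 and 6 apply them to many blocks at once, through Lemma 5.1.

## 3 The threshold $md+1$

**Upper bound: circuits span.** In general position, a positive dependence among nonzero residual dyads automatically has spanning features. No points need to be reserved for a basis. Each point that we interpolate saves a further $m-1$ points.

**Proposition 3.1.** *For $0\le t\le d-1$,*
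$$F^{\rm gp}\big(d,m,\ md+1-(m-1)t\big)\le\frac{d+1}{d-t+1}.$$

**Lower bound: a stable circuit.** Take the $md$ points $(e_a,e_p)$, with $a\in[d]$ and $p\in[m]$, together with the point $(\mathbf 1_d/\sqrt d,\,-\sqrt d\,\mathbf 1_m)$. Near the optimum, omitting $(e_a,e_p)$ moves entry $(p,a)$ of the fit by at least $1/(6m)$.

**Proposition 3.2.** *If $n=md+1-j\ge d$ and $1\le j\le9m$, then*
$$F^{\rm op}(d,m,n)\ge1+\frac{j}{72\,dm^2}.$$

**Theorem 3.3 (Threshold).** *For all $d,m\ge1$, we have $F^{\rm gp}(d,m,n)=1$ if and only if $n\ge md+1$. The same holds for $F^{\rm op}$.*

*Proof.* Take $t=0$ and $j=1$ above, and use monotonicity in $n$. ∎

## 4 Stabilization of arbitrary datasets

**Theorem 4.1 (Stabilization).** *For all $d,m\ge1$ and $n\ge d$,*
$$F^{\rm op}(d+1,m+1,n+1)\ge2-\frac1{F(d,m,n)}.$$

*Proof sketch.* Add two *anchor* points on a new feature axis, with opposite residuals in a new output. Copy one old output, scaled by $\varepsilon$, into the new feature. By Lemma 2.4, any stress on the old points then puts stress on the anchors.

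The anchors are tilted by $\varepsilon$ toward the old features, so they push back. This push has relative size at least of order $\varepsilon^2$, which dominates perturbations of size $\varepsilon^3$. It points along the new output and does not help to fit the old ones. The selector can turn the push by misfitting the anchors, but this costs at least as much as it saves. ∎

An excess $X$ becomes $X/(1+X)$, so the transfer is asymptotically lossless when the excess is small. The extra output is necessary: for $d\ge2$ we have $F(d,1,d+1)>1$, whereas $F^{\rm op}(d+1,1,d+2)=1$.

## 5 The profile below the threshold

Theorem 4.1 never gives a ratio above $2$. For larger ratios we remove the anchors and let the blocks push one another.

**Lemma 5.1 (Shear).** *Let the reference block be a union of blocks $B_a$ whose feature spaces $E_a$ decompose $\mathbb R^d$ orthogonally. Suppose that each $B_a$ is detected by some vector. Write $S_a$ for the selected points of $B_a$. Given vectors $q_a\in\mathbb R^m$ and $\Lambda>0$, there are displacements and a signal such that every test sequence of cost below $\Lambda$ satisfies one of the following.*

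1. *For every $a$, the features of $S_a$ form a basis of $E_a$, and $H|_{E_a}$ is the interpolant of $S_a$.*
2. *There are a block $B_b$ whose selected features are dependent and a matrix $\Sigma=\sum_a\Sigma_a$, where $\Sigma_a\succeq0$ has range in the label span of $B_a$, with the following property. Whenever $q_a$ detects $B_b$, we have $\Sigma q_a\ne0$, the set $S_a$ spans $E_a$, and*
$$H|_{E_a}=H_a+(\Sigma q_a)g_a^\top\quad\text{for some }H_a\in K_{B_a}(S_a),\ g_a\in E_a.$$

**Proposition 5.2 (Two outputs, small surplus).** *If $k\ge0$ and $4(k+1)\le d$, then*
$$F^{\rm op}(d,2,d+k)\ge1+\frac14\Big\lfloor\frac d{4(k+1)}\Big\rfloor.$$

*Proof sketch.* Use $4(k+1)$ simplex blocks whose residuals point in equally spaced directions of the output plane. Take $q_a$ perpendicular to the residual of block $a$. At most $k$ blocks can be selected in full. Whatever $\Sigma$ is, a constant fraction of the others are pushed at a constant angle to their error. ∎

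At budget $d+1$, the worst ratio in general position thus jumps from $1$ to order $d$ when a second output is added. The next bound shows that the order $d/(k+1)$ is right.

**Proposition 5.3 (Deletion bound).** *If $D$ has $N$ points whose features span $\mathbb R^d$, and $d\le n<N$, then*
$$R_D(n)\le1+\frac{d\,(N-n)}{(N-d)(n-d+1)}.$$
*Consequently $F(d,m,n)\le1+d/(n-d+1)$ for every $m$.*

**Theorem 5.4 (Order of the profile).** *Let $m\ge2$, $d\le n\le md$ and $j=md+1-n$. Then*
$$\frac{j}{2160\,m\,(n-d+1)}\le F^{\rm op}(d,m,n)-1\le F^{\rm gp}(d,m,n)-1\le\frac{\min\{d,\,2(j+m)\}}{n-d+1}.$$

*Proof sketch.* For the lower bound, Proposition 5.2 covers budgets near $d$, and Proposition 3.2 covers the last $9m$ budgets. Theorem 4.1 applied to (1) covers the rest. The upper bound combines Propositions 3.1 and 5.3. ∎

## 6 The many-output value $\alpha/(\alpha-1)$

Fix $\alpha>1$, and let
$$\ell(t)=\frac1{\alpha-1}-\frac{t-\alpha}{(\alpha-1)^2}$$
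be the tangent to $1/(t-1)$ at $t=\alpha$.

**Lemma 6.1 (Gaussian block).** *For every $\delta>0$ there are $p,M$ and a block $B$ with feature space $\mathbb R^p$, labels in $\mathbb R^M$ and energy $1$, such that some vector detects $B$ and $\phi_B(n')\ge\ell(n'/p)-\delta$ for all $n'\ge p$.*

**Theorem 6.2 (Many outputs).** *If $d\to\infty$, $m\to\infty$ and $n/d\to\alpha>1$, then $F^{\rm op}(d,m,n)$, $F^{\rm gp}(d,m,n)$ and $F(d,m,n)$ all tend to $\alpha/(\alpha-1)$.*

*Proof sketch.* Among $p^2$ Gaussian vectors in $\mathbb R^p$, every subset of linear size has nearly the Marchenko–Pastur spectrum. With orthogonal labels, no weighting beats ordinary least squares on the subset. This gives Lemma 6.1.

Now take many copies of the block and divide them into $K$ colors that use disjoint outputs. By Lemma 5.1, every copy outside one color is pushed orthogonally to its own labels. Stabilization therefore affects only a fraction $1/K$ of the copies. The upper bound is Proposition 5.3. ∎

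If the features lie on $d$ independent lines, Zhang's formula for $d=1$, applied on each line, gives $R_D(n)\le1+1/\lfloor n/d\rfloor$. At $n=2d$, axial datasets therefore have ratio at most $3/2$, while open sets of datasets approach ratio $2$.

## 7 Discussion and open problems

General position removes the cost of retaining a feature basis, which is $d-1$ points. For one output this is the whole intermediate range. For more outputs, the cost of cancelling the residual gradient remains, and it is stable under perturbation.

**Open problems.**

1. *Dependence on $m$ near the threshold.* When $n=(1-o(1))md$, the bounds of Theorem 5.4 can differ by a factor that grows with $m$. For $N\le md+1$, Proposition 5.3 gives excess at most $2j/(m(n-d+1))$, which has the order of our lower bound. Any improvement of that order needs larger datasets.
2. *Size of the perturbation.* Our compactness arguments do not estimate the radius of the open sets. How much noise do the bounds tolerate?
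3. *Constants for fixed $m$.* We determine no exact intermediate values. In particular, Zhang's conjectured values of $F(2,2,3)$ and $F(2,2,4)$ are not settled here.

### 7.1 Conclusion

Assuming general position improves the threshold $(m+1)d$ to $md+1$ and no further. Below that budget, two outputs already force excess loss of order $(md+1-n)/(n-d+1)$ on open sets of datasets. With many outputs and proportional budgets, generic data attain the worst case.

## A Proofs for Section 2

**Monotonicity in $m$.** Suppose that $R_D(n)\ge r>1$ on an open set. Since $n\ge d$, we have $N>d$ and $L_D^\star>0$ there. Shrink the set so that $L_D^\star$ is bounded away from zero, and append an output with small labels. The fit is computed row by row, so no selected loss decreases. The optimal loss increases by an arbitrarily small factor. ∎

**Proof of (1).** Over each feature $e_a$, place the labels $w+v_1,\dots,w+v_{m+1}$, where the unit vectors $v_i$ form a centered regular simplex. For large $\|w\|$, leaving an axis empty costs more than the claimed bound. A convex combination of $k_a\ge1$ vertices has squared norm at least $(m+1-k_a)/(mk_a)$, by the sharpness part of the $k$-point mean lemma of Zhang (2026a). The relative excess is at least the average of these $d$ numbers. Convexity and $\sum_ak_a\le n$ give (1). ∎

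**Proof of Lemma 2.3.** Suppose the conclusion fails. Then for some $\Lambda'<\Lambda$, every $\mathcal O_\varepsilon$ contains a dataset with a selection of ratio below $1+\Lambda'/\mathcal E$. As $\varepsilon\to0$, the full Gram matrices converge to a positive definite matrix, and the optimal losses converge to $\mathcal E$. Hence the fits are bounded, and a subsequence is a test sequence. Its losses converge to $\mathcal E+\sum_i\|Hx_i\|^2$. Its cost is therefore at most $\Lambda'$, a contradiction. ∎

**Proof of Lemma 2.4.** Let $J=\{i\in I:u_i^*\ne0\}$. For $i\in J$, eventually $\rho_i=\|\rho_i\|u_i/\|u_i\|$. Thus $\rho_i^*=\sigma_iu_i^*$ with $\sigma_i\ge0$. Since $r_i=\rho_i^*+Hx_i$ and $\sum_Iu_i^*x_i^\top=0$,
$$\Sigma=\sum_{i\in J}\sigma_iu_i^*(u_i^*)^\top\succeq0.$$
The range of $\Sigma$ equals its row space, which lies in the label span by definition.

Suppose that $J\neq\varnothing$ and $q^\top\Sigma q=0$. Then $\langle\rho_i^*,q\rangle=0$ on $J$, so $\langle r_i,q\rangle=q^\top Hx_i$ there. The features of $J$ are dependent, because $\sum_Ju_i^*x_i^\top=0$. So $q$ does not detect $B$. ∎

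**Proof of Lemma 2.5.** If $S\cap I$ does not span $E$, there is $v\in E$ orthogonal to its features with $\langle\psi,v\rangle\ne0$. Applying the hypothesis to $v$ gives $f\langle\psi,v\rangle=o(\|f\|)$, which is impossible. So $A=\sum_Ic_ix_ix_i^\top$ is invertible on $E$.

By Cauchy–Binet,
$$\operatorname{adj}A=\sum_J\Big(\prod_{i\in J}c_i\Big)v_Jv_J^\top.$$
Here $J$ runs over the independent sets of $\dim E-1$ features, and $v_J\in E$ is a nonzero normal to their span that does not depend on $c$. Transversality gives $\langle\psi,v_J\rangle^2\ge\gamma\|v_J\|^2$ for a fixed $\gamma>0$. Hence $\psi^\top A^{-1}\psi\ge\gamma\operatorname{tr}A^{-1}$, and
$$\|A^{-1}\|=O(\|A^{-1}\psi\|)\quad\text{uniformly in }c.$$

Put $\tilde r_i=\rho_i+Hx_i$, so that $\tilde r_i\to r_i$. Multiplying the hypothesis by $A^{-1}$ gives
$$\Big(\sum_{i\in I}c_i\tilde r_ix_i^\top\Big)A^{-1}-H|_E=f(A^{-1}\psi)^\top+o\big(\|f\|\,\|A^{-1}\psi\|\big).$$
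The first term on the left is the weighted fit to the labels $\tilde r_i$. By (J), it is bounded and differs by $o(1)$ from the weighted fit to the labels $r_i$. Along a subsequence it therefore tends to some $H_0\in K_B(S\cap I)$.

It follows that $f(A^{-1}\psi)^\top$ is bounded and converges to $H_0-H|_E$. All columns of this limit are multiples of $\hat f$. ∎

We also record what happens when there is no stress.

**Lemma A.1.** *If the reference features indexed by $S$ are independent, then $W_0+H$ vanishes on the orthogonal complement of their span.*

*Proof.* The rows of the minimum-norm fit $W_c$ lie in $\operatorname{span}\{x_i':i\in S\}$. By independence, this subspace converges to $\operatorname{span}\{x_i:i\in S\}$. ∎

## B Proofs for Section 3

**Proof of Proposition 3.1.** We prove the bound for the infimum over spanning selections, by induction on $t$. Normalize the data so that $\sum_ix_ix_i^\top=I$ and the labels $r_i$ satisfy $\sum_ir_ix_i^\top=0$. All features are nonzero.

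Let $t=0$. If all $r_i$ vanish, select a basis. Otherwise the nonzero dyads $r_ix_i^\top$ sum to zero. By Carathéodory's theorem, at most $md+1$ of them have a positive combination equal to zero. Their features are dependent, so by general position there are more than $d$ of them and they span. These weights recover the optimum.

Let $t\ge1$. Since $\sum_i\|x_i\|^2=d$, some $i$ has $\|r_i\|^2/\|x_i\|^2\le L_D^\star/d$. The matrix $r_ix_i^\top/\|x_i\|^2$ interpolates point $i$ and has loss at most $(1+1/d)L_D^\star$.

Minimizing over all matrices that interpolate point $i$ is a regression problem on the other points, with features projected to $x_i^\perp$. These features are in general position in dimension $d-1$. By induction, spanning selections of $m(d-1)+1-(m-1)(t-1)$ points have infimal loss at most
$$\frac{d}{d-t+1}\cdot\frac{d+1}d\,L_D^\star.$$
To any such selection, add point $i$ with weight tending to infinity. The enlarged selection spans $\mathbb R^d$, and its fits are bounded. Every limit point interpolates point $i$ and minimizes the selected loss under that constraint. So the fits converge to the fit of the reduced problem. The enlarged selection has at most $md+1-(m-1)t$ points. ∎

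**Proof of Proposition 3.2.** The $md+1$ points of Section 3 form a block of energy $2md$. Take it as the reference block, with zero signal and zero displacements.

In a test sequence, normalize the weights to sum to one and pass to their limits. Call these $c_{ap}$ for the points $(e_a,e_p)$ and $c_0$ for the last point. At least $j$ of them vanish. Let $h_a=He_a$ and $\bar h=\frac1d\sum_ah_a$. Column $a$ of (2) becomes
$$\sum_pc_{ap}(e_p-h_a)=c_0(\mathbf 1+\bar h).\tag{3}$$

Suppose that $\|H\|_F^2<j/(36m^2)$, which is at most $1/(4m)$. Then $|\mathbf 1^\top h_a|$, $|\mathbf 1^\top\bar h|$ and all $|\bar h_p|$ are at most $1/2$. Put $t_a=\sum_pc_{ap}$. Summing the coordinates of (3) gives
$$t_a(1-\mathbf 1^\top h_a)=c_0(m+\mathbf 1^\top\bar h).$$
Hence $t_a\le3mc_0$, and in particular $c_0>0$.

Coordinate $p$ of (3) reads $c_{ap}=c_0(1+\bar h_p)+t_aH_{pa}$. Thus $c_{ap}=0$ implies $|H_{pa}|\ge1/(6m)$. This happens for at least $j$ entries, contradicting the assumed bound on $\|H\|_F$.

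The cost is therefore at least $m\|H\|_F^2\ge j/(36m)$, and Lemma 2.3 applies. ∎

## C Proof of Theorem 4.1

We may assume $F(d,m,n)>1$. Fix $0<X<F(d,m,n)-1$.

**Preparing the block.** We first find a block $B=((x_i,r_i))_{i\in I}$ with feature space $\mathbb R^d$, energy $1$ and $\phi_B(n)>X$, which is detected by $q=e_1$.

Take $D$ with $R_D(n)>1+X$. Then $L_D^\star>0$. If its features span a proper subspace $T$, add a basis of $T^\perp$ with zero labels. A spanning selection must contain these points, and its loss equals that of the remaining selection in $D$. So the infimal ratio over spanning selections exceeds $1+X$.

By (J), this infimum is continuous in the labels. Perturb the first output to avoid the finitely many hyperplanes on which detection fails. Finally, subtract the full-data fit and rescale the labels.

**The construction.** Embed $B$ in $\mathbb R^{d+1}\times\mathbb R^{m+1}$. Put $x_0=e_{d+1}$, $\nu=e_{m+1}$ and $\lambda=\sqrt{X/2}$. Add two anchors $(x_0,\pm\lambda\nu)$, indexed by $\pm$. The result is a reference block of energy $1+X$. Choose $\psi\in\mathbb R^d$ transversal for $B$, and set
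$$\xi_i=\langle r_i,q\rangle x_0\quad(i\in I),\qquad\xi_\pm=\mp\psi,\qquad W_0=\lambda\nu x_0^\top.$$

Consider a test sequence at budget $n+1$, and put $h=Hx_0$. We claim that its cost satisfies
$$\|H\|_B^2+2\|h\|^2\ge X.\tag{4}$$
This is clear if $\|h\|\ge\lambda$, so assume $\|h\|<\lambda$.

Let $\mu=\max_{i\in I}\|u_i\|$ and $\kappa=c_++c_-$. Then $\|u_\pm\|=O(\kappa)$. The old and new feature coordinates of (2) give
$$\sum_{i\in I}u_ix_i^\top=\varepsilon(u_+-u_-)\psi^\top+O\big(\varepsilon^3(\mu+\kappa)\big),\tag{5}$$
$$\varepsilon\sum_{i\in I}\langle r_i,q\rangle u_i=-(u_++u_-)+O\big(\varepsilon^3(\mu+\kappa)\big).\tag{6}$$

*Step 1: eventually $\mu+\kappa>0$.* Otherwise $S\subseteq I$ and $\rho_i^*=0$ on $S$. By detection, the features of $S$ are independent. Lemma A.1 gives $(W_0+H)x_0=0$. Hence $\|h\|=\lambda$, a contradiction.

*Step 2: $\varepsilon\mu=O(\kappa)$.* Otherwise, after rescaling, there is a subsequence with $\mu=1$, $\kappa=o(\varepsilon)$ and $u_i\to u_i^*$. Equation (5) gives $\sum_Iu_i^*x_i^\top=0$. Dividing (6) by $\varepsilon$ gives $\Sigma q=0$, where $\Sigma=\sum_Iu_i^*r_i^\top$. This contradicts Lemma 2.4.

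In particular $\kappa>0$. So an anchor is selected, and $|S\cap I|\le n$.

*Step 3: the push.* Let $f=\varepsilon(u_+-u_-)$. Since $\rho_\pm\to\pm\lambda\nu-h$, along a subsequence
$$\frac f{\varepsilon\kappa}\longrightarrow\lambda\nu-\theta h\qquad\text{for some }\theta\in[-1,1].$$
The limit is nonzero, and its angle $\vartheta$ with $\nu$ satisfies $\sin\vartheta\le\|h\|/\lambda$.

By Step 2, the error in (5) is $O(\varepsilon^2\kappa)=o(\|f\|)$. Lemma 2.5 gives $H|_{\mathbb R^d}=H_0+\hat fg^\top$. Here $\|H_0\|_B^2\ge X$, and the columns of $H_0$ lie in $\nu^\perp$.

The projection onto $\nu^\perp$ along $\hat f$ has norm $1/\cos\vartheta$ and sends $H|_{\mathbb R^d}$ to $H_0$. Therefore
$$\|H\|_B^2\ge X\cos^2\vartheta\ge X\Big(1-\frac{\|h\|^2}{\lambda^2}\Big)=X-2\|h\|^2.$$

This proves (4). Lemma 2.3 now gives $F^{\rm op}(d+1,m+1,n+1)\ge1+X/(1+X)$. Let $X\uparrow F(d,m,n)-1$. ∎

## D Proofs for Section 5

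### D.1 The shear

**Proof of Lemma 5.1.** Choose $\psi_a\in E_a$ transversal for $B_a$. Put
$$\psi=\sum_a\psi_a,\qquad\xi_i=-\sum_a\langle r_i,q_a\rangle\psi_a,\qquad W_0=\tau e_1\psi^\top,$$
where $\tau$ is a large constant.

Suppose first that all stresses vanish along a subsequence. Then $Hx_i=r_i$ on $S$. Since each block is detected by some vector, the features of $S$ are independent.

If their span $T$ is proper, then $\psi\notin T$, and Lemma A.1 gives $\|H\|\ge\tau\operatorname{dist}(\psi,T)$. There are finitely many such subspaces $T$. For large $\tau$, this forces cost at least $\Lambda$. So the features of $S$ form a basis, and alternative 1 holds.

Otherwise normalize $\max_i\|u_i\|=1$ and pass to limits $u_i^*$. Let $I_a$ index $B_a$, and put $\Sigma_a=\sum_{i\in I_a}u_i^*r_i^\top$. Restricting (2) to $E_a$ gives
$$\sum_{i\in I_a}u_ix_i^\top=\varepsilon(\Sigma q_a)\psi_a^\top+o(\varepsilon).\tag{7}$$
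In the limit, $\sum_{I_a}u_i^*x_i^\top=0$. So Lemma 2.4 applies to every block.

Choose a block $B_b$ containing a nonzero $u_i^*$. Its selected features are dependent. If $q_a$ detects $B_b$, then $q_a^\top\Sigma q_a\ge q_a^\top\Sigma_bq_a>0$. Lemma 2.5, applied to (7) with $f=\varepsilon\Sigma q_a$, gives alternative 2. ∎

**Proof of Proposition 5.2.** Let $s=4(k+1)$ and $p=\lfloor d/s\rfloor$. Decompose $\mathbb R^d$ orthogonally into spaces $E_1,\dots,E_s$ of dimensions $d_a\ge p$. Put $z_a=(\cos\frac{\pi a}s,\sin\frac{\pi a}s)$, and let $q_a$ be a unit vector perpendicular to $z_a$. Then $\sum_aq_aq_a^\top=\frac s2I$.

Block $B_a$ has $d_a+1$ features that span $E_a$ and sum to zero. All its labels equal $z_a/\sqrt{d_a+1}$, so its energy is $1$. The zero sum is the only dependence among its features. Hence $q_a$ detects $B_b$ whenever $a\ne b$.

If one point of $B_a$ is omitted, the only weighted fit is the interpolant $H_a$. Its columns are multiples of $z_a$. At the omitted point it predicts $-d_a$ times the label, so
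$$\|H_a\|_{B_a}^2=\frac{d_a+d_a^2}{d_a+1}=d_a\ge p.$$

Apply Lemma 5.1 with $\Lambda=ps/4$, and suppose a test sequence has smaller cost. Alternative 1 costs at least $ps$, so alternative 2 holds. Then $B_b$ is selected in full, and every other block is spanned. With $d+k$ points, at most $k$ blocks are full. Each remaining block misses exactly one point.

For such a block, let $w$ be a unit vector perpendicular to $\Sigma q_a$. Then $w^\top H|_{E_a}=w^\top H_a$, so $\|H\|_{B_a}^2\ge p\langle w,z_a\rangle^2$. Let $v$ be a unit top eigenvector of $\Sigma$. Rotating $w$ and $z_a$ by a right angle, and using $\Sigma^2\preceq\|\Sigma\|\Sigma$, gives
$$\langle w,z_a\rangle^2=\frac{(q_a^\top\Sigma q_a)^2}{\|\Sigma q_a\|^2}\ge\frac{q_a^\top\Sigma q_a}{\|\Sigma\|}\ge\langle q_a,v\rangle^2.$$
Summing over the blocks that are not full, the cost is at least $p(s/2-k)\ge ps/4$. This is a contradiction. The total energy is $s$, so Lemma 2.3 finishes the proof. ∎

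### D.2 The deletion bound

**Proof of Proposition 5.3.** For $n=d$, the claim is the bound $F(d,m,d)\le d+1$ of Dereziński and Warmuth (2017), as stated for vector outputs by Zhang (2026a). So let $k_0=n-d\ge1$, and assume $L_D^\star>0$. Normalize the data to a block of energy $1$ with $\sum_ix_ix_i^\top=I$.

For spanning $c$, put
$$G=\Big(\sum_ic_ix_ix_i^\top\Big)^{-1},\quad g=\operatorname{tr}G,\quad\rho_i=r_i-W_cx_i,\quad Q=\sum_ic_i\|\rho_i\|^2,$$
and define $\Phi_\beta(c)=\|W_c\|_F^2+\beta gQ$. For $k_0\le k\le N-d$, let
$$\beta_k=\frac{k-k_0}{k(k_0+1)},\qquad\varphi_k=\inf\{\Phi_{\beta_k}(c):c\text{ spanning},\ |\operatorname{supp}c|=d+k\}.$$
Then $R_D(n)-1\le\varphi_{k_0}$, and unit weights give $\varphi_{N-d}\le d\beta_{N-d}$. It suffices to show $\varphi_{k-1}\le\varphi_k$ for $k>k_0$. Write $\beta=\beta_k\in(0,1)$, and note that
$$\beta-\beta_{k-1}=\frac{1-\beta}{k^2-1}.$$

Fix a spanning support of size $d+k$. On it, $\Phi_\beta$ is a smooth nonnegative function of the variables $\log c_i$. By Ekeland's variational principle, it has a minimizing sequence along which its gradient tends to zero. Along this sequence $gQ$ is bounded.

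The leverages $h_i=c_ix_i^\top Gx_i\in[0,1]$ satisfy $\sum_i(1-h_i)=k$ on the support. Pass to a subsequence on which they converge, and let $J=\{i:\lim h_i<1\}$. For $i\in J$, put
$$a_i=\frac{c_i\|Gx_i\|^2}{1-h_i},\qquad b_i=\frac{c_i\|\rho_i\|^2}{1-h_i}.$$

By the Sherman–Morrison formula, lowering $c_i$ to zero moves $(W_c,g,Q)$ along the segment
$$\Big(W_c-\frac{s\,c_i}{1-h_i}\rho_i(Gx_i)^\top,\ \ g+sa_i,\ \ Q-sb_i\Big),\qquad0\le s\le1.$$
On this segment $\Phi_\beta$ is quadratic in $s$. Its leading coefficient is $(1-\beta)a_ib_i$. Its linear coefficient is $-(1-h_i)^{-1}\partial\Phi_\beta/\partial\log c_i$, which is $o(1)$. The weights $c^{-i}$ obtained by deleting $i$ are spanning, and
$$\Phi_{\beta_{k-1}}(c^{-i})=\Phi_\beta(c)+o(1)+(1-\beta)\Big[a_ib_i-\frac{(g+a_i)(Q-b_i)}{k^2-1}\Big].\tag{8}$$

If $Q=0$, the bracket vanishes. Otherwise it equals $gQ(U_iV_i-1)/k^2$, where
$$U_i=\frac{k^2a_i+g}{(k+1)g},\qquad V_i=\frac{k^2b_i-Q}{(k-1)Q}.$$
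We have
$$\sum_{i\in J}(1-h_i)\to k,\qquad\sum_{i\in J}(1-h_i)a_i\le g,\qquad\sum_{i\in J}(1-h_i)b_i\le Q.$$
So the averages of $U_i$ and of $V_i$ over $J$, with weights $1-h_i$, are both at most $1+o(1)$. Some $i\in J$ therefore has $U_i+V_i\le2+o(1)$. Since $U_i>0$, this implies $U_iV_i\le1+o(1)$.

For this $i$, the bracket in (8) is at most $o(1)$. Hence $\varphi_{k-1}\le\varphi_k$.

For a dataset of feature rank $r<d$, apply the result inside the feature span and use $r/(n-r+1)\le d/(n-d+1)$. This gives the bound on $F$. ∎

### D.3 Assembly

**Proof of Theorem 5.4.** Put $k=n-d$ and $\Delta=j/(m(k+1))$. Note that $j/m\le d$.

*Lower bound.* Suppose $md>3n$, and replace $m$ by $m'=\lceil2n/d\rceil$. Then $2\le m'<m$ and $n\le m'd\le3n$. Moreover $(m'd+1-n)/m'\ge d/2$, so $\Delta$ decreases by at most a factor of $2$. By monotonicity in $m$, it suffices to prove $F^{\rm op}-1\ge\Delta/1080$ when $md\le3n$.

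If $4(k+1)\le d$, Proposition 5.2 gives
$$F^{\rm op}-1\ge\frac d{32(k+1)}\ge\frac\Delta{32}.$$

Otherwise $n<5(k+1)$, so $\Delta<5j/(mn)$. If $j\le9m$, Proposition 3.2 gives
$$F^{\rm op}-1\ge\frac j{216\,mn}\ge\frac\Delta{1080}.$$
If $j>9m$, then $d\ge10$, and (1) gives
$$F(d-1,m-1,n-1)-1\ge\frac{j-m}{(m-1)(n-1)}\ge X:=\frac{8j}{9mn}.$$
Since $X\le1$, Theorem 4.1 yields $F^{\rm op}-1\ge X/2\ge4\Delta/45$.

*Upper bound.* Proposition 5.3 gives the bound $d/(k+1)$. Let $t=\lceil j/(m-1)\rceil$. If $t\ge d$, then $j\ge d$ and nothing more is needed.

If $t\le d-1$, then $k\ge1$ and Proposition 3.1 applies. We have $(m-1)t\le j+m-2$, and hence $(m-1)(d-t+1)\ge k$. Therefore
$$F^{\rm gp}-1\le\frac t{d-t+1}\le\frac{j+m-2}k\le\frac{2(j+m)}{k+1}.\qquad∎$$

## E Proofs for Section 6

We use three standard facts about standard Gaussian matrices (Bai and Silverstein, 2010; Davidson and Szarek, 2001).

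- If $t>1$ and $Z$ has size $\lceil tp\rceil\times p$, the spectral distribution of $Z^\top Z/p$ converges to a Marchenko–Pastur law $\nu_t$, with $\int x^{-1}d\nu_t=1/(t-1)$.
- An $L$-Lipschitz function of $Z$ falls $\tau$ below its mean with probability at most $e^{-\tau^2/(2L^2)}$.
- If $Z$ has size $p^2\times p$, its least singular value is at least $p-2\sqrt p$ with probability tending to one.

**Proof of Lemma 6.1.** Let $M=p^2$, and take as features the rows of a standard Gaussian $M\times p$ matrix $Z$. Write $Z_S$ for the submatrix with rows in $S$.

Fix $t>1$, and choose $\eta>0$ with
$$\int\frac{d\nu_t}{x+\eta}>\frac1{t-1}-\frac\delta6.$$
For $|S|=\lceil tp\rceil$, the mean of $\operatorname{tr}(Z_S^\top Z_S+\eta pI)^{-1}$ tends to this integral. The function $\sigma\mapsto(\sigma^2+\eta p)^{-1}$ is $(\eta p)^{-3/2}$-Lipschitz. By the Hoffman–Wielandt inequality, the trace is therefore $(\eta^{-3/2}/p)$-Lipschitz in $Z_S$.

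A fixed deviation thus has probability $e^{-\Omega(p^2)}$, while there are only $e^{O(p\log p)}$ sets $S$. Removing rows or removing the term $\eta pI$ only increases the trace. So with probability tending to one, every spanning $S$ with $|S|\le\lceil tp\rceil$ satisfies
$$\operatorname{tr}(Z_S^\top Z_S)^{-1}\ge\frac1{t-1}-\frac\delta3\ge\ell(t)-\frac\delta3.$$
Apply this on a fine finite grid of values $t\in(1,2\alpha-1]$, and note that $\ell\le0$ beyond $2\alpha-1$. With probability tending to one,
$$\operatorname{tr}(Z_S^\top Z_S)^{-1}\ge\ell(|S|/p)-\frac{2\delta}3\quad\text{for every spanning }S,\tag{9}$$
and also $Z^\top Z\succeq(1-o(1))MI$. Fix such a matrix $Z$.

Give point $i$ the label $e_i\in\mathbb R^M$. The optimal loss is $M-p$. A spanning fit with diagonal weight matrix $C$ and support $S$ is $W=CZ(Z^\top CZ)^{-1}$. It satisfies $Z^\top W=I$, and its rows outside $S$ vanish. Hence $W^\top W\succeq(Z_S^\top Z_S)^{-1}$, by the Gauss–Markov inequality. Its loss is
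$$\|I-WZ^\top\|_F^2=M-2p+\operatorname{tr}(W^\top W\,Z^\top Z)\ge M-2p+(1-o(1))M\operatorname{tr}(Z_S^\top Z_S)^{-1}.$$
By (9), for large $p$ the relative excess is at least $\ell(|S|/p)-\delta$.

Subtract the full-data fit and rescale the labels to obtain $B$. Any vector that is orthogonal to none of the minimal dependences among the rows of $Z$ detects $B$. ∎

**Proof of Theorem 6.2.** Proposition 5.3 gives $\limsup F\le\alpha/(\alpha-1)$. It remains to bound $F^{\rm op}$ from below.

Fix a small $\delta>0$, a block $B$ from Lemma 6.1, and a large integer $K$. Eventually $m\ge KM$, so $\mathbb R^m$ contains orthogonal copies $Y_1,\dots,Y_K$ of $\mathbb R^M$.

Place $s=\lfloor d/p\rfloor$ copies of $B$ in orthogonal feature spaces. Give copy $a$ a color $\gamma(a)\in[K]$, using each color at most $\lceil s/K\rceil$ times, and put its labels in $Y_{\gamma(a)}$. Let $q^\gamma\in Y_\gamma$ be a copy of the vector that detects $B$, and set
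$$q_a=\sum_{\gamma\ne\gamma(a)}q^\gamma.$$
Fill any remaining feature dimensions with one more block, consisting of a basis with zero labels. Every vector detects it, and we give it $q_a=0$. The total energy is $s$.

Put $s'=s-\lceil s/K\rceil$, and apply Lemma 5.1 with
$$\Lambda=s'\Big(\ell\Big(\frac n{s'p}\Big)-\delta\Big).$$
Suppose a test sequence has cost below $\Lambda$. We claim that at least $s'$ copies are spanned and satisfy
$$\|H\|_{B_a}^2\ge\phi_B(|S_a|).\tag{10}$$

In alternative 1, all copies do. In alternative 2, the block $B_b$ has dependent features, so it is one of the copies. If $\gamma(a)\ne\gamma(b)$, then $q_a$ detects $B_b$. The symmetric matrix $\Sigma$ preserves each $Y_\gamma$, so $\Sigma q_a$ is orthogonal to $Y_{\gamma(a)}$. The orthogonal projection onto $Y_{\gamma(a)}$ therefore sends $H|_{E_a}$ to $H_a$. This proves (10) for every copy whose color differs from $\gamma(b)$.

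Sum (10) over $s'$ such copies. They contain at most $n$ selected points, and $\ell$ is affine and decreasing. By Lemma 6.1, the cost is at least $\Lambda$, a contradiction. Lemma 2.3 now gives
$$\liminf\,(F^{\rm op}-1)\ge\Big(1-\frac1K\Big)\Big(\ell\Big(\frac{\alpha K}{K-1}\Big)-\delta\Big).$$
As $K\to\infty$ and $\delta\to0$, the right side tends to $\ell(\alpha)=1/(\alpha-1)$. ∎
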